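\documentclass{scrartcl}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{booktabs}
\usepackage{mdframed}
\newcommand{\spn}{\textsc{spn}}
\newcommand{\spns}{{\spn}s}
\newcommand{\map}{\textsc{map}}
\newcommand{\np}{\textsc{np}}
\newcommand{\p}{\textsc{p}}
\newcommand{\ETH}{\textsc{eth}}
\newcommand{\set}[1]{\ensuremath{\mathcal{#1}}}
\newcommand{\md}{\operatorname{md}}
\newcommand{\hn}[1]{\|#1\|_{\mathrm{h}}}
\newcommand{\T}{^{\mathsf{T}}}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}

\title{Separation Rank and the Approximation Complexity of Maximum A Posteriori Inference in Signed Sum-Product Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
We study how well maximum a posteriori inference can be approximated in sum-product networks that may have negative parameters. We measure a network by its \emph{separation rank} $r$, the largest rank of its table of values over all splits of its $n$ variables into rows and columns. We first show that, under the Exponential Time Hypothesis, no polynomial-time algorithm attains the factor $r^{(\log n)/1000}$, even for chain-shaped networks or for trees of height two. Under the same hypothesis, no factor polynomial in the input size $s$ is attainable, even if $r\leq s$ and the variables are binary. Both results use negative parameters, and the first uses instances whose rank may be exponential in $n$. We then show that the exponent is tight up to a constant. The factor $r^{\lceil\log n\rceil}$ is attained in deterministic polynomial time for chain-shaped networks. For networks of any shape and height, it is attained by a randomized algorithm in time polynomial in $s$ and in a given bound on $r$.
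\end{abstract}

\section{Introduction}

Decoding a message, completing an image and labelling a sentence all call for a most probable configuration of many variables, a task known as maximum a posteriori (\map) inference. Sum-product networks (\spns) answer marginal queries in linear time \cite{PD}, but \map\ inference in them is \np-hard.

Conaty, Mau\'a and de Campos \cite{CMC} classified the approximability of this problem by the height of the network. At height two, with $m$ internal nodes, the factor $m-1$ is attainable and $(m-1)^{\varepsilon}$ is \np-hard for every $\varepsilon<1$. At height three, even $2^{s^{\varepsilon}}$ is \np-hard, where $s$ is the input size. Mei et al.\ \cite{MJT} obtained a similar bound independently. In view of their experiments, Conaty et al.\ suggested that features other than height may matter as much.

The question has since widened. Subtractive mixtures and squared circuits \cite{Loc} are \spns\ with negative parameters, to which the analysis of the max-product algorithm does not apply. The same problem appears in numerical analysis as the search for the largest entry of a tensor in a low-rank format. It has been treated by power iterations \cite{RBD,GJL}, by gradient methods \cite{SKK}, and by a beam search whose guarantee is exponential in the number of variables \cite{CRNO}.

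In this paper, we replace height by a property of the represented function. Split the $n$ variables into two groups, and write the values of the network as a matrix with one group indexing the rows and the other the columns. The \emph{separation rank} $r$ is the largest rank of such a matrix. Ranks of this kind are a standard measure of the expressiveness of circuits \cite{Nisan,MM,CS}. Networks of height two have $r\leq s$, as do some networks of unbounded height, whereas the rank can be exponential at height three. Since the threshold for nonnegative networks of height two is linear, one might expect a factor polynomial in $r$ to be attainable in general.

We show that, with negative parameters, this is false under the Exponential Time Hypothesis (\ETH), and that the right exponent is of order $\log n$. The lower bound comes from a consistency test made of determinants. With rank $2^{O(n)}$, it produces a gap of $n^{\Omega(n)}$ between satisfiable and unsatisfiable formulas. The upper bound comes from an algorithm that, like argmax-product \cite{CMC}, builds candidates for large scopes out of candidates for smaller ones. It prunes all its candidate lists jointly by one semidefinite program. As a result it loses a factor $r$ in each of $\lceil\log n\rceil$ rounds, however many lists the round merges. The algorithm also applies to nonnegative networks, where its guarantee does not depend on height. Table~\ref{tab:results} collects the bounds. We know of no published bounds in terms of separation rank, apart from those implied by the results for height two.

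\begin{table}[t] \centering
\begin{tabular}{lcc}
\toprule
\textsc{Networks} & \textsc{Lower bound} & \textsc{Upper bound} \\ \midrule
nonnegative, height $2$ \cite{CMC} & $(m-1)^{\varepsilon}$ & $m-1$ \\
nonnegative, height $\geq 3$ \cite{CMC} & $2^{s^{\varepsilon}}$ & $2^{s}$ \\ \midrule
signed chains & $r^{(\log n)/1000}$ & $r^{\lceil\log n\rceil}$ \\
signed, any shape, $r\leq s$ & $r^{(\log n)/1000}$ and $s^{c\log\log s}$ & $r^{\lceil\log n\rceil}$ (randomized)\\ \bottomrule
\end{tabular}
\caption{Approximation factors in polynomial time. Here $\varepsilon<1$ is arbitrary and $c>0$ is a constant. The lower bounds assume $\p\neq\np$ in the first two rows and \ETH\ in the last two.}
\label{tab:results}
\end{table}

Section~\ref{sec:spns} fixes the definitions. Section~\ref{sec:complexity} proves the lower bound and then the upper bound. Section~\ref{sec:conclusion} describes the cases that remain open.

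\section{Sum-Product Networks} \label{sec:spns}

The variables $X_1,\dotsc,X_n$ have finite domains $\set{D}_1,\dotsc,\set{D}_n$. Logarithms are in base 2. We write $\|A\|$ for the operator norm of a matrix, $\|A\|_F$ for its Frobenius norm, and $\langle\cdot,\cdot\rangle$ for the entrywise inner product of matrices or of functions.

A \emph{signed \spn} is a rooted acyclic graph with three kinds of nodes:
\begin{itemize}
\item a leaf holds a table of rational numbers over one variable, which is its scope;
\item a sum node takes a rational linear combination of children that share one scope;
\item a product node multiplies children whose scopes are pairwise disjoint.
\end{itemize}
The scope of an internal node is the union of the scopes of its children. We write $S(x)$ for the value of the root at the configuration $x$, and $s$ for the number of bits that encode the network. The height is the length of a longest path from the root to a leaf. The usual \spns\ are those with nonnegative weights and tables.

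\begin{definition}[Approximate \map\ inference]
An algorithm is an $\alpha$-approximation for \map\ if, given a signed \spn\ $S$, it returns a configuration $\tilde{x}$ with $\alpha\,|S(\tilde{x})|\geq\max_x|S(x)|$.
\end{definition}

The absolute values have no effect when $S$ represents a distribution.

\begin{definition}[Separation rank]
For $I\subseteq\{1,\dotsc,n\}$, let $r_I$ be the real rank of the matrix of values $S(x)$ with rows indexed by $(x_j)_{j\in I}$ and columns by $(x_j)_{j\notin I}$. The separation rank of $S$ is $r=\max_I r_I$.
\end{definition}

Evidence is imposed by shrinking domains, and variables can be summed out beforehand. Neither operation increases the separation rank, so we do not mention them again.

A \emph{chain} of width $w$ is a network given as a product of rational matrices,
\begin{equation}\label{eq:chain}
S(x)=A_n(x_n)\cdots A_2(x_2)A_1(x_1)\,,
\end{equation}
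where $A_j(a)$ has size $w_j\times w_{j-1}$, $w_0=w_n=1$ and $w_j\leq w$. It is a signed \spn\ with one sum node for each entry of each partial product. Chains are also known as tensor trains or matrix product states. They include hidden Markov models, networks of height two (with diagonal inner matrices), and the hard instances of height three in \cite{CMC}.

The width bounds $r_I$ when $I$ is a prefix, but other splits may have exponential rank. Commutativity gives a bound for all splits. Let $\set{C}$ be a commutative associative algebra with unit, of dimension $d$. Let $\lambda$ be a linear functional on $\set{C}$, let $c_j\colon\set{D}_j\to\set{C}$, and put
\begin{equation}\label{eq:algebra}
S(x)=\lambda\bigl(c_1(x_1)\cdots c_n(x_n)\bigr)\,.
\end{equation}
This is a chain of width $d$, whose inner matrices represent multiplication by $c_j(a)$. Its separation rank is at most $d$, because $S(x)$ is bilinear in $\prod_{j\in I}c_j(x_j)$ and $\prod_{j\notin I}c_j(x_j)$.

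For example, take hidden bits $z_j$ with a potential $\psi$ on their sum, so that $S(x)=\sum_z\psi(z_1+\dots+z_n)\prod_j p_j(z_j,x_j)$. For nonnegative $\psi$ and $p_j$, dynamic programming gives a nonnegative \spn\ of polynomial size and unbounded height. It has the form \eqref{eq:algebra} with $\set{C}=\mathbb{Q}[t]/(t^{n+1})$, so $r\leq n+1$.

Finally, \ETH\ states that, for some $\delta>0$, satisfiability of 3-\textsc{cnf} formulas with $v$ variables cannot be decided in deterministic time $O(2^{\delta v})$. It implies that formulas with $M_0$ clauses cannot be decided in time $2^{o(M_0)}$ \cite{IPZ}.

\section{Complexity Results} \label{sec:complexity}

We begin with the lower bound. Its main ingredient is a test, of low separation rank, of whether $b$ labels are equal. For $b\times b$ matrices $B_1,\dotsc,B_b$, the \emph{mixed discriminant} is the coefficient of $t_1\cdots t_b$ in $\det(\sum_j t_jB_j)$. Explicitly,
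\begin{equation}\label{eq:md}
\md(B_1,\dotsc,B_b)=\sum_{\pi,\pi'}\operatorname{sgn}(\pi)\operatorname{sgn}(\pi')\prod_{j=1}^b B_j[\pi(j),\pi'(j)]\,,
\end{equation}
where $\pi$ and $\pi'$ range over the permutations of $\{1,\dotsc,b\}$.

This function has the form \eqref{eq:algebra}. Let $\Lambda^p$ be the $p$-th exterior power of $\mathbb{Q}^b$. Give $\set{A}=\bigoplus_{p=0}^b\Lambda^p\otimes\Lambda^p$ the product $(u\otimes v)(u'\otimes v')=(u\wedge u')\otimes(v\wedge v')$. Exchanging two factors produces the same sign twice, so $\set{A}$ is commutative. Its dimension is $\binom{2b}{b}\leq4^b$. If $\omega(B)=\sum_{p,q}B[p,q]\,e_p\otimes e_q$, then \eqref{eq:md} is the coordinate of $\omega(B_1)\cdots\omega(B_b)$ in the one-dimensional space $\Lambda^b\otimes\Lambda^b$. This representation reflects the known fact that the determinant has few linearly independent partial derivatives \cite{NW,BT}.

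The next lemma shows that the mixed discriminant can compare far more than $4^b$ labels, and that it penalizes each occurrence of a rare label by a large factor.

\begin{lemma}\label{lem:test}
Given integers $b\geq\kappa\geq2$, one can construct in time $2^{O(b^2)}$ a set $\set{B}$ of at least $\frac14\exp\bigl(b^2/(2\kappa^2)-b\bigr)$ matrices in $\{-1,1\}^{b\times b}$ such that, for all $B_1,\dotsc,B_b\in\set{B}$:
\begin{enumerate}
\item if $B_1=\dots=B_b$, then $\md(B_1,\dotsc,B_b)^2\geq(b/e)^{3b}$;
\item if there are $u$ indices $j$ such that $B_j$ occurs at most $b/\kappa$ times in the sequence, then $\md(B_1,\dotsc,B_b)^2\leq(4b^3)^b(2/\kappa)^u$.
\end{enumerate}
\end{lemma}

\begin{proof}
A uniformly random sign matrix $B$ has $\mathbb{E}[\det(B)^2]=b!$, and $\det(B)^2\leq b^b$ by Hadamard's inequality. Hence at least a fraction $b!/(2b^b)\geq e^{-b}/2$ of the sign matrices satisfy $\det(B)^2\geq b!/2$. Among these, choose greedily a maximal set $\set{B}$ in which distinct matrices satisfy $|\langle B,B'\rangle|\leq b^2/\kappa$. By Hoeffding's inequality, each choice excludes at most a fraction $2\exp(-b^2/(2\kappa^2))$ of all sign matrices. This gives the stated size.

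For the first claim, $\md(B,\dotsc,B)^2=(b!\det B)^2\geq(b!)^3/2\geq(b/e)^{3b}$.

For the second, let $J$ be the set of the $u$ indices and let $\tau=\sqrt{\kappa/2}$. Given signs $\xi_1,\dotsc,\xi_b$, put
\[
Z=\sum_{j\notin J}\xi_jB_j+\tau\sum_{j\in J}\xi_jB_j\,.
\]
The first sum has Frobenius norm at most $b^2$. Counting equal and unequal pairs separately,
\[
\Bigl\|\sum_{j\in J}\xi_jB_j\Bigr\|_F^2\leq u\cdot\frac{b}{\kappa}\cdot b^2+u^2\cdot\frac{b^2}{\kappa}\leq\frac{b^4}{\tau^2}\,.
\]
So $\|Z\|_F\leq2b^2$. The inequality of arithmetic and geometric means, applied to the squared singular values, gives $\det(Z)^2\leq(\|Z\|_F^2/b)^b\leq(4b^3)^b$.

The only monomial of degree $b$ that is odd in each of $b$ variables is their product. Averaging over uniform signs therefore gives $\mathbb{E}[\xi_1\cdots\xi_b\det Z]=\tau^u\md(B_1,\dotsc,B_b)$, and the claim follows.
\end{proof}

To use the test, we need a problem whose unsatisfiable instances force many labels to be rare. The following is a weak and simplified form of an agreement theorem of Dinur and Manurangsi \cite{DM}, and its proof uses their idea of counting common neighbors. Given sets of clauses $T_1,\dotsc,T_k$, a \emph{label} of $i$ is an assignment to the variables occurring in $T_i$ that satisfies all its clauses. Two labels are \emph{consistent} if they agree on every variable that both assign.

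\begin{lemma}\label{lem:agree}
Let $k$ be a sufficiently large prime, and let $\phi$ be a \textsc{cnf} formula whose number $M$ of clauses is a multiple of $k^2$. One can construct in polynomial time sets $T_1,\dotsc,T_k$, of at most $2k^{-0.2}M$ clauses each, with the following property. If some of the indices are given one label each, and at least $\frac13k^{-0.1}\binom{k}{2}$ pairs of indices have consistent labels, then some assignment violates only a fraction $O(k^{-0.02})$ of the clauses of $\phi$.
\end{lemma}

\begin{proof}
Tag the clauses with pairs $(p,q)\in\mathbb{Z}_k^2$, using each pair equally often. Let $h=\lceil k^{0.8}\rceil$ and $\alpha=h/k$. Put a clause in $T_i$ if $pi+q\bmod k$ lies in $\{0,\dotsc,h-1\}$. For a uniformly random clause, these $k$ events are pairwise independent and have probability $\alpha$. By Chebyshev's inequality, for every nonempty set $J$ of indices,
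\begin{equation}\label{eq:cover}
\text{at most a fraction $1/(\alpha|J|)$ of the clauses lie outside $\textstyle\bigcup_{l\in J}T_l$.}
\end{equation}

Join two labelled indices by an edge if their labels are consistent, and let $\Gamma(l)$ be the neighborhood of $l$. For labelled $i\neq j$, let $d(i,j)$ be the fraction of clauses that contain a variable on which the labels of $i$ and $j$ disagree. No such clause lies in $T_l$ for a common neighbor $l$, since the label of $l$ would have to agree with both. By \eqref{eq:cover}, $d(i,j)\,|\Gamma(i)\cap\Gamma(j)|\leq1/\alpha$. Summing over ordered pairs,
\[
\sum_l\ \sum_{i\neq j\in\Gamma(l)}d(i,j)\leq k^2/\alpha\,.
\]

Let $\delta=k^{-0.1}/3$. The average degree over all $k$ indices is at least $\delta(k-1)$, so at least $\delta k/2$ indices have degree at least $\delta(k-1)/2$. For one of them, say $l$, the inner sum is at most $2k/(\alpha\delta)$. Choose a uniformly random $J\subseteq\Gamma(l)$ of size $t=\lceil k^{0.22}\rceil$. Then
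\[
\mathbb{E}\sum_{i\neq j\in J}d(i,j)\leq\frac{t^2}{|\Gamma(l)|^2}\cdot\frac{2k}{\alpha\delta}=O\Bigl(\frac{t^2}{\alpha\delta^3k}\Bigr)=O(k^{-0.06})\,.
\]
Fix a set $J$ that meets this bound. Give each variable its value in any label of an index in $J$ that assigns it, and an arbitrary value if there is none. A violated clause either lies outside $\bigcup_{i\in J}T_i$, or contains a variable on which two of these labels disagree. The two cases cover fractions $O(k^{-0.02})$ and $O(k^{-0.06})$ of the clauses.
\end{proof}

\begin{theorem}\label{thm:hard}
Under \ETH, there is no deterministic polynomial-time $r^{(\log n)/1000}$-approximation for \map\ in signed \spns. This holds even if the network represents a probability distribution, satisfies $r\leq s$, and is a chain. It also holds with trees of height 2 in place of chains.
\end{theorem}

\begin{proof}
We use the \textsc{pcp} theorem with quasi-linear length \cite{Dinur,BS}. It provides a constant $\beta>0$ and a polynomial-time map from 3-\textsc{cnf} formulas with $M_0$ clauses to 3-\textsc{cnf} formulas $\phi$ with $M\leq M_0(\log M_0)^{O(1)}$ clauses. If the input is satisfiable, so is $\phi$. Otherwise every assignment violates at least a fraction $\beta$ of the clauses of $\phi$. We may assume that $M$ is large.

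Let $k$ be the least prime with $k^{2.1}\geq40M$, so that $k^2=O(M^{20/21})$. Add fewer than $k^2$ copies of a clause to make $M$ a multiple of $k^2$. This at most doubles $M$ and at most halves $\beta$. Take $T_1,\dotsc,T_k$ from Lemma~\ref{lem:agree}. Each set has at most $k^{1.9}/10$ clauses, and a clause has at most $7<e^2$ satisfying assignments. So each index has at most $\exp(k^{1.9}/5)$ labels.

Apply Lemma~\ref{lem:test} with $b=k-1$ and $\kappa=\lceil k^{0.05}\rceil$. It gives at least $\exp((\frac12-o(1))k^{1.9})$ matrices. For each $i$, we can therefore assign distinct matrices $B_{i,\sigma}\in\set{B}$ to the labels $\sigma$ of $i$.

The network has one variable $X_{ij}$ for each unordered pair of indices, so $n=\binom{k}{2}=kb/2$. A value of $X_{ij}$ is a consistent pair formed by a label $\sigma_{i,j}$ of $i$ and a label $\sigma_{j,i}$ of $j$. (If a domain is empty, $\phi$ is unsatisfiable and we stop.) A configuration thus proposes $b$ labels for each index, and we test them for equality:
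\[
F(x)=\prod_{i=1}^k\md\bigl((B_{i,\sigma_{i,j}})_{j\neq i}\bigr)^2\,.
\]

This function has the form \eqref{eq:algebra} in the algebra $\set{A}^{\otimes2k}$, with two factors for each index. The variable $X_{ij}$ contributes $\omega(B_{i,\sigma_{i,j}})$ in the two factors of $i$, $\omega(B_{j,\sigma_{j,i}})$ in the two factors of $j$, and the unit elsewhere. The dimension is at most $4^{2kb}=2^{8n}$. Hence $r\leq2^{8n}$, and we can write $F$ as a chain in time $2^{O(n)}$.

Alternatively, expand the $2k$ mixed discriminants by \eqref{eq:md}. This writes $F$ as a signed sum of $(b!)^{4k}$ products of univariate tables, that is, as a tree of height 2, in time $2^{O(n\log n)}$. In both representations $r\leq s$. We normalize by computing $\sum_xF(x)$ in one pass over the network. If this sum is zero, then $\phi$ is unsatisfiable by \eqref{eq:yes} below.

Suppose that $\phi$ is satisfiable. The restrictions of a satisfying assignment give a configuration that proposes a single label for each index. By the first part of Lemma~\ref{lem:test},
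\begin{equation}\label{eq:yes}
\max_xF(x)\geq(b/e)^{3bk}=(b/e)^{6n}\,.
\end{equation}

Suppose now that $\phi$ is unsatisfiable, and fix any configuration $x$. Call a label of $i$ \emph{popular} if $x$ proposes it for $i$ more than $b/\kappa$ times. Each index has at most $\kappa$ popular labels. We claim that fewer than $n/2$ variables propose two popular labels. Otherwise, give each index one of its popular labels, if it has any, uniformly and independently. Each of those variables has both of its labels chosen with probability at least $\kappa^{-2}$. Some outcome then has at least $n/(2\kappa^2)\geq\frac13k^{-0.1}\binom{k}{2}$ consistent pairs. By Lemma~\ref{lem:agree}, some assignment violates a fraction $o(1)$ of the clauses, a contradiction.

Hence at least $n/2$ proposals are unpopular. By the second part of Lemma~\ref{lem:test},
\begin{equation}\label{eq:no}
F(x)\leq(4b^3)^{2n}(2/\kappa)^{n/2}\,.
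\end{equation}
Since $\kappa\geq n^{1/40}$, the ratio of the bounds in \eqref{eq:yes} and \eqref{eq:no} is
\begin{equation}\label{eq:gap}
(\kappa/2)^{n/2}(16e^6)^{-n}\geq n^{n/80}\,2^{-O(n)}>n^{n/100}\,.
\end{equation}
On the other hand, $r^{(\log n)/1000}\leq n^{8n/1000}$. An approximation within this factor therefore returns a configuration whose value exceeds the bound in \eqref{eq:no} exactly when $\phi$ is satisfiable. If it ran in polynomial time, we would decide the original formula in time $2^{O(n\log n)}=2^{o(M_0)}$.
\end{proof}

For nonnegative networks of height two, a factor linear in the input size is attainable. The same construction shows that low separation rank alone does not give even a polynomial factor.

\begin{corollary}\label{cor:superpoly}
Under \ETH, there is a constant $c>0$ such that \map\ in signed \spns\ has no deterministic polynomial-time $s^{c\log\log s}$-approximation. This holds even for chains over binary variables that represent a probability distribution and satisfy $r\leq s$.
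\end{corollary}

\begin{proof}
Number the variables of the preceding proof from $1$ to $n$, and write $F$ as in \eqref{eq:algebra}. Adjoin to the algebra commuting elements $t_1,\dotsc,t_n$ with $t_j^2=0$, which multiplies its dimension by $2^n$. For every $j$ and $a\in\set{D}_j$, introduce a binary variable that contributes $t_jc_j(a)$ when it equals 1, and the unit otherwise. Apply $\lambda$ to the coefficient of $t_1\cdots t_n$ in the product.

The new function vanishes unless exactly one value is selected for each $j$, in which case it equals $F$ at the selected values. It is a chain of size $s=2^{O(n)}$ with $r\leq s$, and it has the gap \eqref{eq:gap}. For small enough $c$, we have $s^{c\log\log s}\leq n^{n/100}$.
\end{proof}

We now show that the exponent in Theorem~\ref{thm:hard} is tight up to a constant. For a real function $f$ of an ordered list of variables, define
\[
\hn{f}=\inf\ \prod_{j=1}^n\max_{a\in\set{D}_j}\|A_j(a)\|\,,
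\]
where the infimum is over all real factorizations \eqref{eq:chain} of $f$, of any width. This is the real version of the Haagerup tensor norm, which characterizes multidimensional Schur multipliers \cite{JTT}. For two variables it is the norm $\gamma_2$, which is at most the largest absolute entry times the square root of the rank \cite{LMSS}. We use three elementary properties.
\begin{itemize}
\item[(a)] $\max_x|f(x)|\leq\hn{f}$, with equality if $n=1$.
\item[(b)] $\hn{f+g}\leq\hn{f}+\hn{g}$. For $n\geq2$, rescale factorizations of costs $p$ and $q$ so that the inner matrices have norm at most 1, and the end matrices have norm at most $\sqrt{p}$ and $\sqrt{q}$ respectively. Concatenating the end vectors and taking direct sums of the inner matrices gives a factorization of cost at most $p+q$.
\item[(c)] If $f$ and $g$ depend on complementary nonempty sets of variables, however these are interleaved, then $\hn{fg}\leq\hn{f}\hn{g}$. Given factorizations $(A_j)$ and $(B_j)$, use $A_j(a)\otimes I$ at the variables of $f$ and $I\otimes B_j(a)$ at those of $g$.
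\end{itemize}

The norm can be computed from any one factorization \eqref{eq:chain}. A \emph{flow} on the factorization is a family of positive semidefinite $w_{j-1}\times w_{j-1}$ matrices $Y_{j,a}$, for $a\in\set{D}_j$, such that
\[
\sum_aY_{j,a}\preceq P_{j-1}\quad(j=1,\dotsc,n),\qquad\text{where}\quad P_0=1,\quad P_j=\sum_aA_j(a)\,Y_{j,a}\,A_j(a)\T\,.
\]
Its \emph{value} is the number $P_n$. Maximizing the value is a semidefinite program, simil to the one used for quantum query complexity in \cite{BSS}.

A \emph{probe} is a scalar function $g(x)=K_n(x_n)\cdots K_1(x_1)$ whose matrices have the form $K_j(a)=V_j(a)\T W_j(a)$, with $\sum_aV_j(a)\T V_j(a)\preceq I$ and $\sum_aW_j(a)\T W_j(a)\preceq I$. For any matrices $C(a)$ of a common size,
\begin{equation}\label{eq:probe}
\Bigl\|\sum_aC(a)\otimes K_j(a)\Bigr\|\leq\max_a\|C(a)\|\,.
\end{equation}
Indeed, the sum equals $V\T CW$, where $C$ is block diagonal with blocks $C(a)\otimes I$, and $V$ and $W$ are the contractions obtained by stacking the matrices $I\otimes V_j(a)$ and $I\otimes W_j(a)$. The next lemma is a form of the standard duality for the Haagerup norm, which we prove for completeness.

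\begin{lemma}\label{lem:dual}
For every factorization of $f$, the supremum of the values of flows is $\hn{f}^2$. Moreover, $\hn{f}$ is the supremum of $|\langle f,g\rangle|$ over all probes $g$.
\end{lemma}

\begin{proof}
For any factorization of $f$ and any probe $g$, the number $\langle f,g\rangle$ is the ordered product of the matrices $\sum_aA_j(a)\otimes K_j(a)$. So $|\langle f,g\rangle|\leq\hn{f}$ by \eqref{eq:probe}.

Next we turn a flow into a probe. Let $R_j=P_j^{1/2}$, let $R_j^+$ be its pseudoinverse, and set
\[
W_j(a)=Y_{j,a}^{1/2}R_{j-1}^+\,,\qquad V_j(a)=Y_{j,a}^{1/2}A_j(a)\T R_j^+\,.
\]
The flow constraints show that these matrices define a probe $g$. The range of $Y_{j,a}$ lies in that of $P_{j-1}$, so $R_{j-1}R_{j-1}^+Y_{j,a}=Y_{j,a}$, and
\[
\sum_aA_j(a)R_{j-1}K_j(a)\T=\sum_aA_j(a)Y_{j,a}A_j(a)\T R_j^+=R_j\,.
\]
Starting from $R_0=1$, induction gives $\langle f,g\rangle=R_n=\sqrt{P_n}$.

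It remains to show that the supremum of the values is at least $\hn{f}^2$. The dual program minimizes $Q_0$ over positive semidefinite matrices $Q_j$ of size $w_j\times w_j$, subject to $Q_n=1$ and
\[
Q_{j-1}\succeq A_j(a)\T Q_jA_j(a)\qquad\text{for all $j$ and $a$.}
\]
It is strictly feasible, as we may choose $Q_{n-1},\dotsc,Q_0$ in turn to be large multiples of the identity. Hence there is no duality gap, and the infimum is approached by positive definite solutions. For such a solution, the matrices $Q_j^{1/2}A_j(a)Q_{j-1}^{-1/2}$ have norm at most 1 and factorize $f/\sqrt{Q_0}$. Thus $\hn{f}^2\leq Q_0$.
\end{proof}

Merging two neighboring variables into one may lower the norm. The key to the algorithm is that merging \emph{all} pairs at once lowers it by only one factor of the rank.

\begin{lemma}\label{lem:merge}
Let $f$ be a function of the variables $y_1,z_1,\dotsc,y_l,z_l$, in this order, and let $\rho$ be the rank of the matrix $[f(y,z)]$. Let $f'$ be the same function, regarded as a function of the $l$ variables $(y_1,z_1),\dotsc,(y_l,z_l)$. Then $\hn{f}\leq\rho\,\hn{f'}$.
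\end{lemma}

\begin{proof}
For a probe $g$ over $z_1,\dotsc,z_l$, with matrices $K_i$, put $f_g(y)=\sum_zf(y,z)g(z)$. If the matrices $C_i(y_i,z_i)$ factorize $f'$, then the matrices $\sum_aC_i(y_i,a)\otimes K_i(a)$ factorize $f_g$. So \eqref{eq:probe} gives $\hn{f_g}\leq\hn{f'}$.

Assume $\rho\geq1$, and let $\set{V}$ be the $\rho$-dimensional space spanned by the functions $f(y,\cdot)$. We choose a basis of $\set{V}$ as in Auerbach's lemma. Fix any basis $v_1,\dotsc,v_\rho$, and consider $|\det[\langle v_i,g_j\rangle]|$ over all tuples of probes $g_1,\dotsc,g_\rho$. Its supremum is finite by Lemma~\ref{lem:dual}. It is positive because the indicator of each configuration is a probe. Take a tuple within a factor $1+\varepsilon$ of the supremum. Let $h_1,\dotsc,h_\rho\in\set{V}$ be the dual basis, so that $\langle h_i,g_j\rangle$ is 1 if $i=j$ and 0 otherwise.

By Cramer's rule, replacing $g_i$ by a probe $g$ multiplies the determinant by $\langle h_i,g\rangle$. Hence $|\langle h_i,g\rangle|\leq1+\varepsilon$ for every probe, and $\hn{h_i}\leq1+\varepsilon$ by Lemma~\ref{lem:dual}. Expanding each $f(y,\cdot)$ in this basis gives
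\[
f(y,z)=\sum_{i=1}^{\rho}f_{g_i}(y)\,h_i(z)\,.
\]
Properties (b) and (c) yield $\hn{f}\leq\rho(1+\varepsilon)\hn{f'}$, and $\varepsilon>0$ was arbitrary.
\end{proof}

Merging squares the size of the domains, so we alternate it with a step that shrinks them at almost no cost in the norm.

\begin{mdframed}
\noindent\textbf{Prune-and-Merge Algorithm}

\smallskip\noindent
The input is a chain of width $w$. Append variables with one value until there are $2^L$ variables, where $L=\lceil\log n\rceil$. Let $f_0$ be the resulting function. For $t=0,\dotsc,L-1$:
\begin{itemize}
\item Compute a rational flow of value at least $(1-\gamma)^2\hn{f_t}^2$ on a factorization of $f_t$ of width at most $w$. The tolerance $\gamma$ is fixed below.
\item For each $j$, find numbers $\mu_a\geq0$, at most $w(w+1)$ of them nonzero, with
\[
\sum_a\mu_aY_{j,a}=\sum_aY_{j,a}\qquad\text{and}\qquad\sum_a\mu_aA_j(a)Y_{j,a}A_j(a)\T=P_j\,.
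\]
Delete from the $j$-th domain the values with $\mu_a=0$.
\item Merge the variables in consecutive pairs, and call the result $f_{t+1}$.
\end{itemize}
Return a value $\tilde{x}$ of the one remaining variable that maximizes $|f_L|$.
\end{mdframed}

\begin{theorem}\label{thm:alg}
Prune-and-merge is a deterministic polynomial-time $r^{\lceil\log n\rceil}$-approximation for \map\ in signed chains.
\end{theorem}

\begin{proof}
Computing $\sum_xS(x)^2$ along the chain detects the trivial case $S=0$, which we exclude. From the input we can compute integers $\Delta$ and $U$ of polynomial length such that all values of $S$ are multiples of $1/\Delta$ and have absolute value at most $U$. Take $\gamma=1/(2nU\Delta)$.

We first prove the guarantee. The second step is a system of at most $w(w+1)$ linear equations, with the nonnegative solution $\mu_a=1$. Any basic feasible solution has the required support. The matrices $\mu_aY_{j,a}$ form a flow on the pruned domains with the same $P_0,P_1,\dotsc$ as before. By Lemma~\ref{lem:dual}, the pruned function has norm at least $(1-\gamma)\hn{f_t}$.

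Each current variable stands for a block of original variables, and its values are configurations of that block. So the matrix of the pruned function, with the odd variables indexing the rows and the even ones the columns, is a submatrix of a matrix in the definition of $r$. Lemma~\ref{lem:merge} then gives $\hn{f_{t+1}}\geq(1-\gamma)\hn{f_t}/r$. In particular, no $f_t$ vanishes. Using (a) for $f_L$ and $f_0$,
\[
r^L|S(\tilde{x})|=r^L\hn{f_L}\geq(1-\gamma)^L\hn{f_0}\geq(1-L\gamma)\max_x|S(x)|>\max_x|S(x)|-1/\Delta\,.
\]
Both $r^L|S(\tilde{x})|$ and the maximum are multiples of $1/\Delta$, so the former is at least the latter.

We now bound the running time. After the first round, every domain has at most $w^2(w+1)^2$ values. Each $f_t$ has a factorization of width at most $w$ by products of consecutive input matrices. We start every round from this factorization, so the lengths of the numbers do not compound across rounds. The second step is linear programming, and it remains to implement the first.

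At each inner position $j$, restrict the factorization to the span of the vectors $A_j(x_j)\cdots A_1(x_1)$. Bases consisting of such vectors can be found from left to right by Gaussian elimination, and the matrices written in these bases have polynomial length. On the restricted factorization, define a flow recursively by $Y_{j,a}=P_{j-1}/(2|\set{D}_j|)$. Then $P_j$ is a positive multiple of the sum of the outer products of the spanning vectors. It is therefore positive definite, and the flow is strictly feasible.

This flow is rational of polynomial length, so the eigenvalues of its matrices and slacks are at least $2^{-\mathrm{poly}(s)}$. The set of flows thus contains a ball of radius $2^{-\mathrm{poly}(s)}$ around a known point, and it lies in a ball of radius $2^{\mathrm{poly}(s)}$. Membership is decidable in polynomial time. Under these conditions, the ellipsoid method optimizes a linear function to within any error $\eta$, in both value and feasibility, in time polynomial in $s$ and $\log(1/\eta)$ \cite[Section 4.3]{GLS}. A small step toward the known point makes the answer exactly feasible. Since $\hn{f_t}\geq1/\Delta$, an error $\eta=2^{-\mathrm{poly}(s)}$ gives the required relative accuracy.
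\end{proof}

The running time in Theorem~\ref{thm:alg} does not depend on $r$. For the networks with a potential on a sum of hidden bits from Section~\ref{sec:spns}, the factor is $(n+1)^{\lceil\log n\rceil}$, whereas the bound for max-product in \cite{CMC} is exponential.

If the time may depend on $r$, then the shape of the network is irrelevant. We can convert it to a chain by the interpolation used to learn weighted automata and tensor trains \cite{BBBKV,OT}.

\begin{corollary}\label{cor:general}
There is a randomized algorithm that, given any signed \spn\ and an integer $\bar{r}\geq r$, runs in time polynomial in $s$ and $\bar{r}$ and returns an $r^{\lceil\log n\rceil}$-approximate \map\ configuration with probability at least $3/4$.
\end{corollary}

\begin{proof}
Assume $S\neq0$, as otherwise any answer is correct. For vectors $u_j\in\mathbb{Q}^{\set{D}_j}$, write $S[u_1,\dotsc,u_n]=\sum_xS(x)\prod_ju_j(x_j)$, and similarly for other functions. We compute this number in one pass over the network, after replacing each leaf over $X_j$ by its inner product with $u_j$.

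Let $\set{R}_j$ be the span of the functions of $x_{j+1},\dotsc,x_n$ obtained from $S$ by fixing $x_1,\dotsc,x_j$. Its dimension $w_j$ is at most $\bar{r}$. For each $1\leq j<n$, draw $\bar{r}$ tuples $u=(u_1,\dotsc,u_j)$ and $\bar{r}$ tuples $v=(v_{j+1},\dotsc,v_n)$, with independent uniform entries in $\{1,\dotsc,4n^2\bar{r}\}$. The matrix of the values $S[u,v]$ has rank at most $w_j$. Its leading $w_j\times w_j$ minor is a polynomial of degree at most $n\bar{r}$ in the entries, and it is nonzero for a suitable choice of indicator vectors. By the Schwartz--Zippel lemma, with probability at least $3/4$ the rank equals $w_j$ for every $j$.

In that event, select $w_j$ tuples of each kind that give an invertible matrix $G_j$, with rows indexed by $v$ and columns by $u$. The selected functions $S[u,\cdot]$ form a basis of $\set{R}_j$, in which $h\in\set{R}_j$ has coordinates $G_j^{-1}(h[v])_v$. Use the bases $\{S\}$ for $\set{R}_0$ and $\{1\}$ for $\set{R}_n$. Setting $x_j=a$ is a linear map from $\set{R}_{j-1}$ to $\set{R}_j$, and we can compute its matrix $A_j(a)$ in these bases by the coordinate formula. These matrices satisfy \eqref{eq:chain}, so Theorem~\ref{thm:alg} applies.
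\end{proof}

\section{Conclusion} \label{sec:conclusion}

We related the approximability of \map\ inference to the separation rank of the represented function. Under \ETH, the best polynomial-time factor for signed chains, among factors of the form $r^{g(n)}$, has an exponent $g(n)$ that can be as small as $\lceil\log n\rceil$ and cannot be as small as $(\log n)/1000$. With randomization, the upper bound extends to networks of any shape whose rank is polynomial in their size. For these networks the factor is quasi-polynomial, and under \ETH\ no deterministic polynomial-time algorithm attains a polynomial one.

Three cases remain open. First, the instances in Theorem~\ref{thm:hard} have few variables with large domains. In terms of the input size alone, the threshold for $r\leq s$ lies between $s^{\Omega(\log\log s)}$ and $s^{O(\log s)}$. Second, our lower bound relies on cancellation. For nonnegative chains we know only the upper bound $r^{\lceil\log n\rceil}$ and the \np-hardness of $r^{\varepsilon}$ for $\varepsilon<1$, which follows from \cite{CMC}. Third, our hard trees of height two have many more components than their separation rank. We therefore do not know whether signed networks of height two admit a factor polynomial in the number of components, as nonnegative ones do.

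\end{document}
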